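# Likelihood Inference for Seasonally Persistent Processes at Every Strength of Persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

The location $\xi$ of the spectral pole of a Gaussian seasonally persistent process can be estimated at rate $N$ when the persistence parameter $\delta$ is held fixed. Here $\delta$ may lie anywhere in $[0,1/2)$ and may vary with the sample size $N$. The minimax rate is shown to be $N\delta^2/\sqrt{1-2\delta}$, and the exact maximum likelihood estimator attains it uniformly, with all other parameters unknown. In particular, consistent estimation is possible exactly when $\sqrt N\delta\to\infty$. Explicit limit laws are obtained at both ends of the range: the maximizer of a drifted Brownian motion as $\delta\to0$, and Student's distribution with two degrees of freedom as $\delta\to1/2$. A single likelihood-based interval has asymptotically exact coverage, and length of the optimal order, uniformly over the range in which consistency is possible. The lower bound also shows that a previously proposed Cauchy limit, with scale free of $\delta$, cannot hold in general for any estimator.

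## 1 Introduction

In this paper we determine how accurately the frequency of a persistent cycle can be estimated, as a function of both the sample size and the strength of the persistence. Our starting point is McCoy, Olhede and Stephens (2007), referred to below as MOS. Their Theorems 2 and 5 state that, for fixed $\delta$, a demodulated Whittle estimator of the pole is $N$-consistent and has a Cauchy limit whose scale does not involve $\delta$.

A statement for fixed $\delta$ leaves out two effects. As $\delta$ decreases to zero the pole disappears, and its location ceases to be identified. As $\delta$ increases to $1/2$ the series resembles a sinusoid of large random amplitude, whose frequency can be found far more accurately than $1/N$. We give a theory that covers both effects and the range between them.

### 1.1 The Seasonally Persistent Model

Frequency is measured in radians, so our $\xi$ is $2\pi$ times that of MOS. An integral without a differential is taken over $(-\pi,\pi]$ against $dx/2\pi$, and $\|\cdot\|_q$ is the corresponding norm. We observe $X=(X_0,\dots,X_{N-1})^\top$ from a zero-mean stationary Gaussian process with spectral density

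$$f_\psi(x)=e^{g_\theta(x)}\,|2\cos x-2\cos\xi|^{-2\delta},\qquad \psi=(\xi,\delta,\theta)\in\Psi=\Xi\times[0,1/2)\times\Theta .$$

Here $\Xi\subset(0,\pi)$ is a compact interval of positive length and $\Theta\subset\mathbb R^K$ is compact. We assume throughout that $g_\theta(x)$ is even and $2\pi$-periodic in $x$, is of class $C^3$ in $(\theta,x)\in\mathbb R^{K+1}$, and satisfies

$$\|g_\theta-g_{\theta'}\|_2\ge c|\theta-\theta'|,\qquad\theta,\theta'\in\Theta. \tag{1}$$

This includes the GARMA models of Gray, Zhang and Woodward (1989), with unknown innovation variance, over compact sets of causal, invertible and identifiable ARMA parameters.

### 1.2 The Likelihood and the Estimators

Put $\mathbf e(x)=(e^{itx})_{0\le t<N}$ and $T(w)=\int \mathbf e\mathbf e^*w$. The covariance matrix of $X$ is $T_\psi=T(f_\psi)$. If $\phi_\Sigma$ denotes the $\mathcal N(0,\Sigma)$ density, the exact likelihood is $L_N(\psi)=\phi_{T_\psi}(X)$, and $\ell_N=\log L_N$. The maximum likelihood estimator (MLE) $\hat\psi=(\hat\xi,\hat\delta,\hat\theta)$ is any measurable maximizer over the whole of $\Psi$.

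We write $\nu=(\delta,\theta)$ and $\epsilon=1-2\delta$, and define

$$\rho=\rho_N(\delta)=\frac{N\delta^2}{\sqrt{1-2\delta}},\qquad \tau(\delta)=\sqrt N\delta-\log(1-2\delta),$$

$$\Delta(\nu,\nu')=|\tau(\delta')-\tau(\delta)|+\sqrt N|\theta'-\theta| .$$

A prime marks a quantity belonging to a second parameter value $\psi'$. We put $h=\xi'-\xi$ and $r=\epsilon/\epsilon'$. Unless stated otherwise, $N\ge N_0$, and the positive constants $N_0,c,C$ depend only on $\Xi$, $\Theta$ and $g$. In particular they do not depend on $\delta$.

### 1.3 Contributions of the Paper

1. We prove a finite sample bound showing that $\hat\xi$ converges at rate $\rho$, uniformly over $\Psi$ (Theorem 1).
2. We show that no estimator has a better rate, even when $\nu$ is known (Theorem 2).
3. We find the limit law of the MLE when $\delta\to0$ at any speed compatible with consistency (Theorem 3).
4. We find the limit law of $\hat\xi$ when $\delta\to1/2$ at any speed (Theorem 4).
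5. We construct a confidence interval for $\xi$ that is asymptotically exact, uniformly in $\delta$ (Theorem 5).

### 1.4 Connections with Earlier Work

The closest result is that of Giraitis, Hidalgo and Robinson (2001). They proved $N$-consistency of a Whittle estimator of the pole, and asymptotic normality of the estimators of the other parameters. Hidalgo and Soulier (2004) and Hidalgo (2005) treat semi-parametric models, the latter obtaining a normal limit at a slower rate. Chung (1996) proposed a limit law for a conditional sum of squares estimator. In simulations, Beaumont and Smallwood (2019) found that the resulting intervals can be unreliable in small samples under weak long memory. Song (2026) shows that the prediction cost of misplacing the pole is linear in the displacement. The limit theory in these works is for fixed $\delta$. We know of no earlier rate, limit law or interval for the pole that allows $\delta$ to approach the ends of its range.

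Several of our methods are borrowed.

- The route from bounds on affinities to limits of estimators follows Ibragimov and Has'minskii (1981). Taniguchi (2008) took this route for a jump in a spectral density.
- The law in Theorem 3 is familiar from change-point problems with a small jump (Bhattacharya and Brockwell, 1976; Yao, 1987).
- Theorem 5 uses the observation of Pitman (1939) that the normalized likelihood gives exact intervals in a location model.
- Lemma 4 is a version, with moving parameters, of a known kernel limit (Adenstedt, 1974; Bourgade, Nikeghbali and Rouault, 2011). Its proof uses the standard localization by peaking polynomials.

## 2 Comparison Results for the Sample Distributions

For positive definite $\Sigma,\Sigma'$, let $e^{l_1},\dots,e^{l_N}$ be the eigenvalues of $\Sigma^{-1}\Sigma'$, and put $d(\Sigma,\Sigma')=(\sum l_i^2)^{1/2}$. This is the geodesic distance when a path $\Sigma_t$ is assigned the speed $\|\Sigma_t^{-1/2}(\partial_t\Sigma_t)\Sigma_t^{-1/2}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm (Bhatia, 2007, Chapter 6). Fix a cube $\Theta^+$ containing $\Theta$ in its interior.

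### 2.1 Nearby Parameter Values

**Proposition 1.** *For $\xi,\xi'\in\Xi$ and $\nu,\nu'\in[0,1/2)\times\Theta^+$,*

$$d(T_{\xi,\nu},T_{\xi,\nu'})\le C\Delta(\nu,\nu'),\qquad d(T_{\xi,\nu},T_{\xi',\nu})\le C\{(\rho|h|)^{1/2}+\rho|h|\}.$$

*Proof.* See Appendix A.2.

### 2.2 Separated Parameter Values

**Proposition 2.** *For $\psi,\psi'\in\Psi$, put*

$$D^2=N\{|\theta'-\theta|^2+(\delta'-\delta)^2+(\delta\vee\delta')^2|h|\},\qquad u=\frac{N(\delta\vee\delta')^2|h|}{\sqrt\epsilon}.$$

*Then*

$$H(\psi,\psi'):=E_\psi\left[\left\{\frac{L_N(\psi')}{L_N(\psi)}\right\}^{4/5}\right]\le Ce^{-cD^2}\frac{r^{1/5}}{1+r+ru^2}.$$

*Proof.* See Appendix A.3.

The exponential factor collects information from all frequencies. The second factor comes from four eigenvalues alone, and accounts for the faster rate near $\delta=1/2$.

## 3 Asymptotic Properties of the Likelihood and its Maximizer

### 3.1 Existence and Uniform Consistency

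**Theorem 1. Existence and Uniform Rate.** *The MLE exists. For all $\psi\in\Psi$ and $x>0$,*

$$P_\psi\{\rho|\hat\xi-\xi|>x\}\le C(1+x)^{-1/6}e^{-cx\sqrt{1-2\delta}},\qquad P_\psi\{\Delta(\nu,\hat\nu)>x\}\le Ce^{-cx}.$$

*Proof.* See Appendix A.4.

**Note I.** For fixed $\delta>0$ this gives the rates $N$ and $\sqrt N$ of MOS, now with exponential tails. The exponent $1/6$ has not been optimized. By Theorem 4, a bound that is uniform in $\delta$ cannot decay faster than $x^{-2}$.

**Theorem 2. Optimality of the Rate.** *For every $\nu\in[0,1/2)\times\Theta$, every estimator $\tilde\xi$ (which may depend on $\nu$) and every $x>0$,*

$$\frac1{|\Xi|}\int_\Xi P_{\xi,\nu}\{(1+\rho)|\tilde\xi-\xi|\le x\}\,d\xi\le Cx^{1/3}.$$

*Proof.* See Appendix A.5.

**Note II.** Together the theorems show that the minimax error, in probability, has order $1/(1+\rho)$. Along a sequence $\delta_N$, an estimator that is consistent at every $\xi$ exists if and only if $\sqrt N\delta_N\to\infty$.

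**Note III.** Fix $\nu$, and suppose that $N(\tilde\xi-\xi)\Rightarrow V$ for almost every $\xi$, with the law of $V$ free of $\xi$. Theorem 2 and Fatou's lemma give

$$P(|V|<1)\le C(\delta^2/\sqrt{1-2\delta})^{1/3}.$$

The right side tends to zero with $\delta$. In our units, Theorem 5 of MOS asserts that $V$ is Cauchy with scale $\sqrt{5/2}$. That assertion therefore fails for all sufficiently small fixed $\delta>0$, whichever estimator is used.

### 3.2 The Local Likelihood

The true parameter now depends on $N$, although the notation will not show this. Call a sequence in $\Psi$ *admissible* if

$$(\xi,\delta,\theta)\to(\xi_0,\delta_0,\theta_0),\qquad \xi_0\in\operatorname{int}\Xi,\qquad\delta_0\in[0,1/2],\qquad\sqrt N\delta\to\infty .$$

Define the local scale and the local log-likelihoods by

$$\kappa=\begin{cases}1/(2\pi N\delta^2),&\delta_0=0,\\ 1/N,&0<\delta_0<1/2,\\ \sqrt{8\epsilon}/N,&\delta_0=1/2,\end{cases}\qquad\begin{aligned}Y_N(u)&=\ell_N(\xi+\kappa u,\nu)-\ell_N(\xi,\nu),\\ \hat Y_N(u)&=\ell_N(\xi+\kappa u,\hat\nu)-\ell_N(\xi,\hat\nu).\end{aligned}$$

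In each case $\kappa\asymp1/\rho$ along the sequence.

**Proposition 3.** *Along an admissible sequence, $Y_N$ and $\hat Y_N$ converge in law, for uniform convergence on compact sets, to the same continuous process $Y$. The law of $Y$ depends on the sequence only through $\delta_0$. Moreover:*

*(a) if $\delta_0=0$, then $Y(u)=W(u)-|u|/2$, where $W$ is a standard two-sided Brownian motion;*

*(b) if $\delta_0=1/2$, then $Y(u)=|\zeta_2|^2-|\zeta_2-u\zeta_1|^2$, where $\zeta_1,\zeta_2$ are independent circular complex normal variables with $E|\zeta_j|^2=1$.*

*Proof.* See Appendices A.6–A.9.

### 3.3 The Limit Laws of the MLE

**Theorem 3. Distribution under Weak Persistence.** *Along an admissible sequence with $\delta\to0$,*

$$2\pi N\delta^2(\hat\xi-\xi)\Rightarrow\operatorname*{arg\,max}_{u\in\mathbb R}\{W(u)-|u|/2\},$$

*and all moments converge. If also $\theta_0\in\operatorname{int}\Theta$, then jointly $\sqrt N(\hat\nu-\nu)\Rightarrow\mathcal N(0,\mathcal F^{-1})$, independently of $W$. Here*

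$$\mathcal F=\tfrac12\int\eta\eta^\top,\qquad \eta(x)=\big(-2\log|2\cos x-2\cos\xi_0|,\ \nabla_\theta g_{\theta_0}(x)^\top\big)^\top .$$

**Theorem 4. Distribution near Non-Stationarity.** *Along an admissible sequence with $\delta\to1/2$,*

$$\frac{N(\hat\xi-\xi)}{2\sqrt{1-2\delta}}\Rightarrow t_2,$$

*Student's distribution with two degrees of freedom.*

*Proofs.* See Appendix A.10.

**Note IV.** Neither law for $\hat\xi$ involves $\xi_0$ or the short memory component. The first arises because harmonic conjugation turns the logarithmic peak of $\log f_\psi$ into a jump of height $2\pi\delta$. In the second, $\zeta_1$ is the standardized complex amplitude of the cycle, and its real and imaginary parts supply the two degrees of freedom.

### 3.4 A Uniformly Valid Confidence Interval

In practice one does not know which regime applies, and the following interval does not require that choice. For $0<\alpha<1$ put

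$$\Pi_N(t)=\frac{\int_{\Xi\cap(0,t]}L_N(s,\hat\nu)\,ds}{\int_\Xi L_N(s,\hat\nu)\,ds},\qquad I_N=\{t\in\Xi:\alpha/2\le\Pi_N(t)\le1-\alpha/2\}.$$

**Theorem 5. Uniform Coverage.** *Let $\Xi_0\subset\operatorname{int}\Xi$ be compact, let $a_N\to\infty$ with $a_N<\sqrt N/2$, and put $\Psi_N=\Xi_0\times[a_N/\sqrt N,1/2)\times\Theta$. Then*

$$\sup_{\psi\in\Psi_N}|P_\psi(\xi\in I_N)-(1-\alpha)|\to0,\qquad \lim_{x\to\infty}\limsup_{N\to\infty}\sup_{\psi\in\Psi_N}P_\psi(\rho|I_N|>x)=0 .$$

*Proof.* See Appendix A.11.

**Note V.** Theorem 2, applied to the midpoint of an interval, shows that no interval with this coverage can have length of smaller order.

## 4 A Numerical Example

The 97.5% points of the laws in Theorems 3 and 4 are about $11.03$ and $4.30$. The corresponding 95% half-widths are

$$\frac{1.76}{N\delta^2}\qquad\text{and}\qquad\frac{8.61\sqrt{1-2\delta}}{N},$$

whereas the Cauchy law gives $20.1/N$ for all $\delta$. The first expression is about $176/N$ at $\delta=0.1$. It falls below the Cauchy value just before $\delta=0.3$, which is the smallest value simulated by MOS. The second is about $1.2/N$ at $\delta=0.49$. These figures evaluate the limit formulae, and are not finite sample guarantees.

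## 5 Discussion

The accuracy with which a pole can be located is governed by $N\delta^2/\sqrt{1-2\delta}$. The shape of the error distribution changes across the range of $\delta$, but the local problem is asymptotically invariant under shifts throughout. This invariance is why one interval serves for all strengths of persistence.

Our results concern the exact Gaussian likelihood, a parametric short memory component, and a pole bounded away from $0$ and $\pi$. We claim no limit law for the demodulated Whittle estimator. For $0<\delta_0<1/2$ we prove the rate and the validity of the interval, but do not identify the law of $\hat\xi$.

## A Appendix: Proofs

We write $f=f_\psi$, $f'=f_{\psi'}$ and $b=\log(f'/f)$. A dot denotes a derivative in the frequency $x$, and distances between frequencies are measured on the circle. Put

$$s_\xi(x)=\big||x|-\xi\big|,\qquad Q_\xi(x)=(e^{ix}-e^{i\xi})(e^{ix}-e^{-i\xi}).$$

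The function $s_\xi$ is 1-Lipschitz, and $|Q_\xi(x)|=|2\cos x-2\cos\xi|\asymp s_\xi(x)$ uniformly in $\xi\in\Xi$.

### A.1 The Log Spectrum

We have $\log f=g_\theta+\delta\Lambda_\xi$, where

$$\Lambda_\xi(x)=-2\log|Q_\xi(x)|=4\sum_{k\ge1}k^{-1}\cos k\xi\cos kx .$$

Let a tilde denote the conjugate function, obtained by replacing $\cos kx$ with $\sin kx$. Conjugation is an $L^2$ isometry on functions of mean zero. Summing the series gives

$$\tilde\Lambda_\xi(x)=2\pi1\{x>\xi\}-2x\quad(0<x<\pi),\qquad\text{so}\qquad\|\Lambda_{\xi'}-\Lambda_\xi\|_2^2=4\pi|h|. \tag{A.1}$$

**Lemma 1.** *(a) For $\psi,\psi'\in\Psi$, $N\|b\|_2^2\asymp D^2$.*

*(b) If a function $b$ has Fourier coefficients satisfying $|b_k|\le\beta/(1+|k|)$, then $\|b\|_q^q\le(Cq)^q\beta^{q-2}\|b\|_2^2$ for all $q\ge2$.*

*Proof.* (a) Put $\sigma^2=(\delta'-\delta)^2+\delta\delta'|h|$, so that $D^2\asymp N(|\theta'-\theta|^2+\sigma^2)$. By (A.1), $\|\delta'\Lambda_{\xi'}-\delta\Lambda_\xi\|_2\le C\sigma$. This gives the upper bound. With (1), it also gives $|\theta'-\theta|\le C(\|b\|_2+\sigma)$.

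The function $g_{\theta'}-g_\theta$ has $C^2$ norm at most $C|\theta'-\theta|$, so its conjugate has Lipschitz constant at most $C|\theta'-\theta|$. Hence, for small $t>0$ and $0<x<\pi-t$,

$$\tilde b(x+t)-\tilde b(x)=2\pi\{\delta'1_{(\xi'-t,\xi']}(x)-\delta1_{(\xi-t,\xi]}(x)\}+O\{t(\|b\|_2+\sigma)\}.$$

The square of the first term in braces has Lebesgue integral $(\delta'-\delta)^2t+2\delta\delta'\min(|h|,t)\ge ct\sigma^2$. Therefore $c\sqrt t\,\sigma\le2\|b\|_2+Ct(\|b\|_2+\sigma)$. A small fixed $t$ gives $\sigma\le C\|b\|_2$.

(b) For $b\neq0$ let $n=\lceil3\beta^2/\|b\|_2^2\rceil$. Since $\|b\|_2^2\le3\beta^2$, we have $n\asymp\beta^2/\|b\|_2^2$. Apply the Hausdorff–Young inequality, using Hölder's inequality for $|k|<n$ and the coefficient bound for $|k|\ge n$. This gives

$$\|b\|_q\le(2n)^{1/2-1/q}\|b\|_2+2q\beta n^{-1/q}\le Cq\beta n^{-1/q}.\qquad\square$$

The function $b=\log(f'/f)$ always satisfies (b) with $\beta=C$. By that bound and Parseval's identity,

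$$\|b\|_4^2\le C\|b\|_2,\qquad\|b(\cdot+t)-b\|_2^2\le C|t|. \tag{A.2}$$

### A.2 Polynomial Bounds and Proof of Proposition 1

Let $\mathcal P_N$ be the span of $e^{itx}$, $0\le t<N$. For a weight $w$, put $\|p\|_w^2=\int|p|^2w$ and $v_w=T(w)^{-1/2}\mathbf e$. Then $\int v_wv_w^*w=I$, and every $p\in\mathcal P_N$ has the form $\alpha^*v_w$ with $|\alpha|=\|p\|_w$. Thus $|v_w^{(j)}(x)|$ is the norm of the functional $p\mapsto p^{(j)}(x)$. If $w$ is even, then $v_w(-x)=\overline{v_w(x)}$.

For real $a$, put

$$A(a)=\int a\,v_wv_w^*w=T(w)^{-1/2}T(aw)T(w)^{-1/2}.$$

Each eigenvalue of $A(a)$ equals $\int a|p_i|^2w$, for an orthonormal basis $(p_i)$ of $\mathcal P_N$. Jensen's inequality gives

$$\operatorname{tr}|A(a)|^q\le\int|a|^q|v_w|^2w,\qquad q\ge1. \tag{A.3}$$

Unless another weight is named, $w=f$ and $v=v_f$. Put

$$G=e^{g_\theta(\xi)}(2\sin\xi)^{-2\delta},\qquad m=\frac{GN^{-\epsilon}}{\pi\epsilon}.$$

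Then $f(\xi+y)=G|y|^{-2\delta}\{1+O(|y|)\}$, and $f$ has mass $m\{1+O(1/N)\}$ on $|x-\xi|\le1/N$.

**Lemma 2.** *For $j=0,1,2$,*

$$|v^{(j)}(x)|^2\le CN^{2j+1}\{s_\xi(x)+1/N\}^{2\delta},\qquad m|v(\xi)|^2\le C. \tag{A.4}$$

*Moreover,*

$$T_\psi^{-1/2}(\partial_\xi T_\psi)T_\psi^{-1/2}=4\delta m\operatorname{Re}(\dot vv^*+v\dot v^*)(\xi)+E,\qquad\|E\|_F\le C\delta N. \tag{A.5}$$

*Proof.* Put $\bar f=(s_\xi+1/N)^{-2\delta}$. Then $f\ge c\bar f$ and $\bar f(x)\le\bar f(y)(1+N|x-y|)$. Fix a smooth compactly supported function $\chi$ equal to one on $[0,1]$, and let $k(y)=\sum_t\chi(t/N)e^{ity}$. For $p\in\mathcal P_N$ we have $p=p*k$, and $|k^{(j)}(y)|\le CN^{j+1}(1+N|y|)^{-2}$. By the Cauchy–Schwarz inequality,

$$|p^{(j)}(x)|^2\le\|p\|_f^2\int\frac{|k^{(j)}(x-\cdot)|^2}{f}\le\frac{CN^{2j+1}}{\bar f(x)}\|p\|_f^2 .$$

This is the first bound. Within $O(1/N)$ of the pole it reads $|v^{(j)}|^2\le CN^{2j+\epsilon}$.

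If $\|p\|_f=1$ and $|y|\le1/N$, it follows that $|p(\xi)|^2\le2|p(\xi+y)|^2+CN^{2+\epsilon}y^2$. Integration against $f(\xi+y)$ gives the second bound.

Since $2\delta<1$, the distributional derivative of $|y|^{-2\delta}$ is the principal value of $-2\delta|y|^{-2\delta}/y$. Hence the left side of (A.5) is the principal value of $\int vv^*\partial_\xi f$.

On $s_\xi>1/N$ we have $|\partial_\xi\log f|\le C\delta/s_\xi$ and $|v|^2f\le CN$. By (A.3), this region contributes at most $C\delta N$ in Frobenius norm.

For $|y|\le1/N$,

$$\partial_\xi f(x)\big|_{x=\xi+y}=2\delta G|y|^{-2\delta}/y+O\{\delta f(\xi+y)\}.$$

The last term contributes at most $C\delta\int|v|^2f=C\delta N$. In the first term, expand $vv^*$ about $\xi$. The constant term has principal value zero, and the linear term gives $2\delta m(\dot vv^*+v\dot v^*)(\xi)$. The remainder is at most $C\delta N^{2+\epsilon}\int_0^{1/N}y^\epsilon dy\le C\delta N$. The pole at $-\xi$ contributes the complex conjugate. $\square$

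For small $\delta$ we shall also use the function $\Omega_\xi=1+(Ns_\xi)^{-1/4}$. If $\delta\le1/8$, then $|v|^2f\le CN\Omega_\xi$ by (A.4). Splitting at $s_\xi=1/N$ and using the Cauchy–Schwarz inequality gives, for $\varphi\ge0$,

$$N\int\varphi\,\Omega_\xi\le2N\int\varphi+C\Big(N\int\varphi^2\Big)^{1/2}. \tag{A.6}$$

*Proof of Proposition 1.* By (A.3), the speed of $T_\psi$ in $\theta$ is at most $C\sqrt N$, and its squared speed in $\delta$ is at most $\int\Lambda_\xi^2|v|^2f$. The region $s_\xi>1/N$ contributes at most $CN$ to this integral. For $|y|\le1/N$, (A.4) gives $|v(\xi+y)|^2\le CN^\epsilon(\epsilon+N^2y^2)$. The remaining region therefore contributes at most

$$C\int_0^1(\log^2N+\log^2t)(\epsilon+t^2)t^{\epsilon-1}dt\le C(\log^2N+\epsilon^{-2}).$$

So the speed in $\delta$ is at most $C(\sqrt N+1/\epsilon)\le C\,d\tau/d\delta$. This proves the first inequality.

By Lemma 2, the speed in $\xi$ is at most $C\delta N/\sqrt\epsilon$. This proves the second inequality when $\delta\ge1/8$, and also when $\delta<1/8$ and $N|h|\le1$.

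In the remaining case take $\psi'=(\xi',\nu)$, and follow the path $T(w_t)$ with $w_t=f^{1-t}(f')^t$, $0\le t\le1$. The proof of the first bound in (A.4) applies to $w_t$, with $\bar f^{1-t}(\bar f')^t$ in place of $\bar f$. It gives $|v_{w_t}|^2w_t\le CN(\Omega_\xi+\Omega_{\xi'})$. Now use (A.3), (A.6), (A.1) and Lemma 1(b) with $\beta=C\delta$. The squared speed is at most

$$CN\|b\|_2^2+C(N\|b\|_4^4)^{1/2}\le C\delta^2\{N|h|+(N|h|)^{1/2}\}\le C\rho|h|.\qquad\square$$

### A.3 Proof of Proposition 2

Let $e^{l_i}$ be the eigenvalues of $T_\psi^{-1}T_{\psi'}$. A Gaussian integration gives

$$H=\prod_i\varphi(l_i),\qquad\varphi(l)=\big(\tfrac45e^{-l/5}+\tfrac15e^{4l/5}\big)^{-1/2}.$$

The function $-\log\varphi$ has positive second derivative, and its minimum is zero at $l=0$. Hence

$$\varphi(l)\le e^{-c\tanh^2(l/2)},\qquad\varphi(l)\le C\min(1,e^{-2l/5},e^{l/10}). \tag{A.7}$$

We use the polynomial $J(y)=(n^{-1}\sum_{t=0}^{n-1}e^{ity})^4$, with $n=\lfloor N/8\rfloor$. It satisfies $J(0)=1$, $|J(y)|\le C(1+N|y|)^{-4}$, and $|J(y)|\ge c$ for $|y|\le1/N$.

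**Step 1: all eigenvalues.** We show that

$$\sum_i\tanh^2(l_i/2)\ge cD^2-C. \tag{A.8}$$

Give $\mathcal P_N$ the inner product with weight $f+f'$, and put $a=\tanh(b/2)=(f'-f)/(f'+f)$. Define a self-adjoint operator $\mathsf A$ by $\langle\mathsf Ap,p\rangle=\int a|p|^2(f+f')$. Its eigenvalues are $\tanh(l_i/2)$.

Let $\mu=(f+f')|Q_\xi Q_{\xi'}|^2$ and $\mathcal G=\{x:\min(s_\xi(x),s_{\xi'}(x))\ge2/N\}$. For $x\in\mathcal G$ we have $\mu(y)\le C\mu(x)(1+N|x-y|)^4$ for all $y$, and $\mu(y)\ge c\mu(x)$ when $|x-y|\le1/N$. The polynomials

$$k_x(y)=\{N/\mu(x)\}^{1/2}Q_\xi(y)Q_{\xi'}(y)J(y-x)$$

therefore satisfy $\|k_x\|\asymp1$ and $|k_x(y)|^2(f+f')(y)\le CN(1+N|x-y|)^{-4}$.

Young's convolution inequality gives $N\int_{\mathcal G}|\langle p,k_x\rangle|^2dx\le C\|p\|^2$. Applying this to an eigenbasis of $\mathsf A$ yields

$$N\int_{\mathcal G}\|\mathsf Ak_x\|^2dx\le C\sum_i\tanh^2(l_i/2).$$

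Comparing $\langle\mathsf Ak_x,k_x\rangle$ with $a(x)\|k_x\|^2$ gives, for $x\in\mathcal G$,

$$|a(x)|\le C\|\mathsf Ak_x\|+C\int_{-\pi}^{\pi}\frac{N|b(x+t)-b(x)|}{(1+N|t|)^4}\,dt .$$

By (A.2) and Minkowski's inequality, the last term has $L^2$ norm at most $CN^{-1/2}$. Also $|a|\le1$, and the complement of $\mathcal G$ has measure $O(1/N)$. Hence

$$N\|a\|_2^2\le C\sum_i\tanh^2(l_i/2)+C .$$

Finally $|b|\le|a|(2+|b|)$, so (A.2) gives

$$\|b\|_2^2\le\|a\|_2(2\|b\|_2+\|b\|_4^2)\le C\|a\|_2\|b\|_2 .$$

Lemma 1(a) now proves (A.8).

If $\delta\vee\delta'\le1/4$, then $r\asymp1$ and $u\le CD^2$, and the proposition follows from (A.7) and (A.8). Assume from now on that $\delta\vee\delta'>1/4$. Then $N|h|\le CD^2$.

**Step 2: the extreme eigenvalues.** Put

$$p_{\xi'}(x)=J(x-\xi')\frac{e^{ix}-e^{-i\xi'}}{e^{i\xi'}-e^{-i\xi'}}. \tag{A.9}$$

This polynomial equals one at $\xi'$ and zero at $-\xi'$. Its modulus is at most $C(1+N|h|)/(1+Ns_\xi)$, so

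$$\|p_{\xi'}\|_f^2\le C(1+N|h|)^2N^{-\epsilon}/\epsilon .$$

If $h\ne0$, the polynomial $p_{\xi'}Q_\xi/Q_\xi(\xi')$ takes the same values at $\pm\xi'$. Its squared norm is at most

$$Ch^{-2}\int s_\xi^{1+\epsilon}|J(\cdot-\xi')|^2\le C(1+N|h|)^2N^{-\epsilon}/(Nh)^2 .$$

Let $p$ be whichever of these polynomials has the smaller norm, and put $\check p(x)=\overline{p(-x)}\in\mathcal P_N$. The polynomial $P=c_1p+c_2\check p$ takes the values $c_1,c_2$ at $\xi',-\xi'$. By (A.4) at $\psi'$,

$$\|P\|_{f'}^2\ge cm'(|c_1|^2+|c_2|^2),\qquad\text{while}\qquad\|P\|_f^2\le2\|p\|_f^2(|c_1|^2+|c_2|^2).$$

Note that $N^{|\epsilon-\epsilon'|}(1+N|h|)^2\le Ce^{CD}$. By the min–max principle, the two largest eigenvalues satisfy

$$e^{l_i}\ge ce^{-CD}\frac{\epsilon+N^2h^2}{\epsilon'}\ge ce^{-CD}(r+ru^2).$$

Interchanging $\psi$ and $\psi'$ shows that the two smallest satisfy

$$e^{-l_i}\ge ce^{-CD}\frac{\epsilon'+N^2h^2}{\epsilon}\ge ce^{-CD}(r^{-1}+u^2).$$

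By (A.7), these four eigenvalues contribute to $H$ a factor of at most

$$Ce^{CD}(1+r+ru^2)^{-4/5}(1+r^{-1}+u^2)^{-1/5}=Ce^{CD}\frac{r^{1/5}}{1+r+ru^2}.$$

Removing four terms reduces the sum in (A.8) by at most four. The other eigenvalues therefore contribute at most $Ce^{-cD^2}$, which absorbs $e^{CD}$. $\square$

### A.4 Proof of Theorem 1

**Lemma 3.** *Let $X\sim\mathcal N(0,\Sigma_0)$, and let $\Sigma,\Sigma'$ lie within $d$-distance $M$ of $\Sigma_0$. For $q\ge1$,*

$$\{E|\log\phi_\Sigma(X)-\log\phi_{\Sigma'}(X)|^q\}^{1/q}\le C_Mq\,d(\Sigma,\Sigma'),$$

*where $C_M$ depends only on $M$.*

*Proof.* By invariance take $\Sigma_0=I$. Then $\|\Sigma-\Sigma'\|_F$ and $\|\Sigma^{-1}-\Sigma'^{-1}\|_F$ are both comparable to $d(\Sigma,\Sigma')$. A centred Gaussian quadratic form has $L^q$ norm at most $Cq$ times the Frobenius norm of its matrix, and this bounds the centred difference. The function $\Sigma\mapsto E\log\phi_\Sigma(X)$ has gradient $(\Sigma^{-2}-\Sigma^{-1})/2$, whose Frobenius norm is at most $C_M$ on the segment from $\Sigma$ to $\Sigma'$. This bounds the mean. $\square$

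**Existence.** The likelihood is continuous on $\Psi$. We have $T_\psi\ge cI$, and $\operatorname{tr}T_\psi\to\infty$ uniformly as $\delta\to1/2$. Hence $L_N\to0$ uniformly as $\delta\to1/2$, and the maximum is attained.

**Cells.** Fix a small $\gamma>0$. Divide the range of $\tau$ into intervals of length $\gamma$, and divide $\Theta^+$ into equal cubes with side between $\gamma/(2\sqrt N)$ and $\gamma/\sqrt N$. Call the product of such an interval and such a cube a *column*.

Since $1+\rho\asymp(1+N\delta^2)/\sqrt\epsilon$, the quantity $1+\rho$ varies by a bounded factor on each column. Let $1+\rho^*$ be its maximum there. Over this column, divide $\Xi$ into equal intervals with length between one half and one times $\gamma^2/(1+\rho^*)$. The resulting products are the *cells*.

By Proposition 1, a cell $\mathcal C$ can be parametrized by $t\in[0,1]^{K+2}$ in such a way that $d(T_t,T_{t'})\le C\gamma|t-t'|^{1/2}$. For any $\psi'\in\mathcal C$, put $S=\sup_{\mathcal C}L_N/L_N(\psi')$.

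Chain $\log L_N$ along dyadic grids. Level $j$ has at most $C2^{j(K+2)}$ increments. By Lemma 3, each has $L^q(P_{\psi'})$ norm at most $Cq\gamma2^{-j/2}$. Summation over levels shows that $\log S$ has $L^q$ norm at most $Cq\gamma$ for $q\ge4(K+2)$, and hence for all $q\ge1$. We may therefore fix $\gamma$ so that $E_{\psi'}S^5\le2$.

**Summation.** Put $R(\cdot)=L_N(\cdot)/L_N(\psi)$, and take $\psi'\in\mathcal C\cap\Psi$. Hölder's inequality gives

$$E_\psi\sup_{\mathcal C}R^{5/6}=E_\psi\big[\{R(\psi')^{4/5}\}^{5/6}\{R(\psi')S^5\}^{1/6}\big]\le H(\psi,\psi')^{5/6}(E_{\psi'}S^5)^{1/6}.$$

We apply Proposition 2 together with

$$(1+r+ru^2)^{5/6}\ge(1+ru^2)^{7/12}(1+r)^{1/6}\{r(1+u^2)\}^{1/12}.$$

Observe that $r^{1/12}(1+r)^{-1/6}\le e^{-|\log r|/12}$, that $u\ge\rho|h|$ and $\sqrt r\,u\ge\rho'|h|$, and that $\Delta=\Delta(\nu,\nu')\le CD+|\log r|$. We obtain

$$E_\psi\sup_{\mathcal C}R^{5/6}\le Ce^{-2c\Delta-cN\delta^2|h|}(1+\rho|h|)^{-1/6}(1+\rho'|h|)^{-7/6}.$$

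Within a column, the last factor has bounded sum over the cells, whichever points $\psi'$ are chosen. This holds because the cells have width of order $1/(1+\rho')$ and $|h|\le\pi$. The factor $e^{-c\Delta}$ has bounded sum over the columns. For any $\mathcal S\subset\Psi$, choosing the points $\psi'$ in $\mathcal S$ therefore gives

$$\sum_{\mathcal C:\,\mathcal C\cap\mathcal S\ne\emptyset}E_\psi\sup_{\mathcal C}R^{5/6}\le C\sup_{\psi'\in\mathcal S}e^{-c\Delta-cN\delta^2|h|}(1+\rho|h|)^{-1/6}. \tag{A.10}$$

Since $R(\hat\psi)\ge1$, the left side bounds $P_\psi(\hat\psi\in\mathcal S)$. Take $\mathcal S=\{\rho|h|>x\}$ and then $\mathcal S=\{\Delta>x\}$. $\square$

### A.5 Proof of Theorem 2

The Kullback–Leibler divergence between two centred normal laws is $\frac12\sum(e^{l_i}-1-l_i)$. This is at most $d^2/2$ when $d\le1$. By Pinsker's inequality, their total variation distance is always at most $d$.

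We may assume that $x$ is small. Put $t=x/(1+\rho)$, $k=\lceil x^{-1/3}\rceil$ and $q(\xi)=P_{\xi,\nu}(|\tilde\xi-\xi|\le t)$. The events $\{|\tilde\xi-\xi-3jt|\le t\}$, $0\le j<k$, are disjoint. If $\xi$ and $\xi+3kt$ lie in $\Xi$, Proposition 1 therefore gives

$$\sum_{j=0}^{k-1}q(\xi+3jt)\le1+Ck\sqrt{kx}.$$

Integrate over these $\xi$. Each term on the left has integral at least $\int_\Xi q\,d\xi-3kt$. Hence

$$\int_\Xi q\,d\xi\le C(k^{-1}+\sqrt{kx}+kx)\le Cx^{1/3}.\qquad\square$$

### A.6 Reduction of Proposition 3

Fix an admissible sequence. For $z=(z_0,z_1)\in\mathbb R\times\mathbb R^K$, define $\nu'$ by $\tau(\delta')=\tau(\delta)+z_0$ and $\theta'=\theta+z_1/\sqrt N$. Put

$$\mathcal R_N(u,z)=\ell_N(\xi+\kappa u,\nu')-\ell_N(\xi,\nu),\qquad Y_N(u,z)=\mathcal R_N(u,z)-\mathcal R_N(0,z).$$

From now on, constants may depend on $\delta_0$ and on a bound for $(u,z)$.

On compact sets $\rho'\asymp\rho\asymp1/\kappa$. By Proposition 1 and Lemma 3, an increment of $\mathcal R_N$ has $L^q$ norm at most $C_q$ times the square root of the distance between its arguments. Kolmogorov's criterion shows that $\mathcal R_N$ is tight for uniform convergence on compact sets. By Theorem 1, the value $\hat z$ corresponding to $\hat\nu$ is also tight.

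It therefore suffices to prove two statements:

1. For fixed $(u,z)$, $Y_N(u,z)-Y_N(u,0)\to0$ in probability.
2. The finite-dimensional laws of $Y_N(\cdot,0)$ converge as claimed.

We write $T=T_\psi$ and $Z=T^{-1/2}X\sim\mathcal N(0,I)$.

### A.7 The Case $\delta_0=0$

Fix $(u,z)$ and take $\psi'=(\xi+\kappa u,\nu')$. In $L^2$,

$$\sqrt N\,b=z^\top\eta+\sqrt N\delta(\Lambda_{\xi+\kappa u}-\Lambda_\xi)+o(1). \tag{A.11}$$

In particular $N\|b\|_2^2\le C$. Lemma 1(b) applies with $\beta=C\delta$. Expanding the exponential in its power series gives

$$N\int b^4e^{8|b|}\le C\delta^2\to0 .$$

By (A.3) and (A.6), it follows that

$$\|A(e^b-1-b)\|_F\to0,\qquad\operatorname{tr}A(b)^4\to0,\qquad\|A(b)\|_F^2\le CN\int b^2\Omega_\xi\le C.$$

Since $T^{-1/2}T_{\psi'}T^{-1/2}=I+A(e^b-1)$, a Taylor expansion in the eigenvalues gives

$$\mathcal R_N(u,z)=\tfrac12\{Z^\top A(b)Z-\operatorname{tr}A(b)\}-\tfrac14\operatorname{tr}A(b)^2+o_P(1). \tag{A.12}$$

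We claim that, for any two such functions $b$ and $b^\circ$,

$$\operatorname{tr}A(b)A(b^\circ)=N\int bb^\circ+o(1). \tag{A.13}$$

Let $P_f$ and $P_1$ be the orthogonal projections of $L^2$ onto $\sqrt f\,\mathcal P_N$ and $\mathcal P_N$. Let $k_x^f$ and $k_x^1$ be the reproducing kernels of these spaces at $x\neq\pm\xi$. The left side of (A.13) equals $\operatorname{tr}(P_fbP_fb^\circ P_f)$, where functions act by multiplication. We compare $P_f$ with $P_1$.

Put $\varrho(y)=\{f(y)/f(x)\}^{1/2}$. The inner product with $k_x^1/\varrho$ reproduces values at $x$ on $\sqrt f\,\mathcal P_N$, so $k_x^f=P_f(k_x^1/\varrho)$. Also $P_f(\varrho k_x^1)=\varrho k_x^1$, and $|\varrho-1|\le|\varrho-1/\varrho|$. Therefore

$$\|k_x^f-k_x^1\|_2\le2\|(\varrho-1/\varrho)k_x^1\|_2 .$$

We have $|2\log\varrho(y)|\le C|x-y|+\delta|\Lambda_\xi(x)-\Lambda_\xi(y)|$ and $\Lambda_\xi=-2\log s_\xi+O(1)$. For $\delta\le1/16$ it follows that

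$$(\varrho-1/\varrho)^2\le C(|x-y|^2+\delta^2)\Big[\Big\{\frac{s_\xi(y)}{s_\xi(x)}\Big\}^{1/4}+\Big\{\frac{s_\xi(x)}{s_\xi(y)}\Big\}^{1/4}\Big].$$

The square bracket has integral in $y$ at most $Cs_\xi(x)^{-1/4}$. It is also bounded by $(1+N|x-y|)^{1/4}\{\Omega_\xi(x)+\Omega_\xi(y)\}$. Use the first fact for the term $|x-y|^2$ and the second for the term $\delta^2$. Since $|k_x^1(y)|\le CN/(1+N|x-y|)$, we obtain

$$\|k_x^f-k_x^1\|_2^2\le C(N^{1/4}+N\delta^2)\,\Omega_\xi(x).$$

Consequently,

$$\|P_fbP_f-P_1bP_1\|_F^2\le4\|b(P_f-P_1)\|_F^2\le C(N^{1/4}+N\delta^2)\int b^2\Omega_\xi\to0 .$$

In terms of Fourier coefficients, $\operatorname{tr}(P_1bP_1b^\circ P_1)=\sum_k(N-|k|)_+b_kb_k^\circ$. Splitting the next sum at $|k|=N\delta$ gives

$$\sum_k\min(|k|,N)\,b_k^2\le N\delta\|b\|_2^2+CN\delta^2\sum_{k>N\delta}k^{-2}\le C\delta .$$

The Cauchy–Schwarz inequality now proves (A.13).

The matrices $A(b)$ have bounded Frobenius norms and vanishing operator norms, and so do their fixed linear combinations. After diagonalization, Lyapunov's theorem shows that the quadratic forms in (A.12) are jointly asymptotically normal. Their covariances are the limits of $\frac N2\int bb^\circ$.

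By (A.1),

$$\tfrac12N\delta^2\|\Lambda_{\xi+\kappa u}-\Lambda_{\xi+\kappa u^\circ}\|_2^2=|u-u^\circ| .$$

The conjugate of $\eta$ is bounded. By (A.1) again, the inner product of the two terms in (A.11) is $O(\sqrt N\delta\kappa)=O\{1/(\sqrt N\delta)\}$, which tends to zero. Thus

$$\mathcal R_N(u,z)\Rightarrow W(u)-|u|/2+z^\top U-\tfrac12z^\top\mathcal Fz, \tag{A.14}$$

where $U\sim\mathcal N(0,\mathcal F)$ is independent of $W$. Both statements of A.6 follow.

### A.8 The Kernel near the Pole

**Lemma 4.** *Let $w=e^{g_\theta}|Q_\xi|^{2a}$, where $\xi\in\Xi$ and $\theta\in\Theta$ may depend on $N$, and $a\to a_0\in(-1/2,1)$. Put $G_w=e^{g_\theta(\xi)}(2\sin\xi)^{2a}$ and*

$$V_N(y)=(G_wN^{-2a-1})^{1/2}v_w(\xi+y/N).$$

*For fixed real $y_1,y_2$,*

$$V_N(y_1)^*V_N(y_2)\to\mathcal K_{a_0}(y_1,y_2),\qquad V_N(y_1)^\top V_N(y_2)\to0 .$$

*The kernel $\mathcal K_{a_0}$ depends only on $a_0$, and $\mathcal K_{1/2}(0,0)=\pi/8$.*

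*Proof.* For $a>-1/2$, the orthonormal polynomials for $|1-e^{ix}|^{2a}dx/2\pi$ are

$$\frac{\Gamma(a+1)}{\Gamma(2a+1)}\Big\{\frac{\Gamma(n+2a+1)}{n!}\Big\}^{1/2}{}_2F_1(-n,a+1;2a+1;1-e^{ix}),\qquad n\ge0;$$

see Sri Ranga (2010). At $x=y/N$, the hypergeometric factor is bounded uniformly in $n\le2N$. If $n/N\to t$, it converges term by term, with domination, to $M(ty)$, where $M(y)={}_1F_1(a_0+1;2a_0+1;iy)$.

Summing over $n$ proves the first limit for the weight $w_0=G_w|1-e^{i(x-\xi)}|^{2a}$, with

$$\mathcal K_{a_0}(y_1,y_2)=\frac{\Gamma(a_0+1)^2}{\Gamma(2a_0+1)^2}\int_0^1t^{2a_0}\overline{M(ty_1)}M(ty_2)\,dt .$$

The same limit holds if $\mathcal P_N$ is replaced by $\mathcal P_{N'}$ with $N'/N\to1$. At $a_0=1/2$ and $y_1=y_2=0$, its value is $\pi/8$.

To pass from $w_0$ to $w$, put $k=\lfloor N^{3/4}\rfloor$ and $\chi(x)=\{(1+e^{i(x-\xi)})/2\}^k$. Then $|\chi|\le1$ and $\chi(\xi+y/N)\to1$. On $|x-\xi|\le N^{-1/4}$, the ratio $w/w_0$ tends uniformly to one. Elsewhere $|\chi|\le\exp(-cN^{1/4})$.

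Both weights have bounded total mass, and both give mass at least $cN^{-3}$ to every arc of length $1/N$. By Bernstein's inequality, a polynomial in $\mathcal P_N$ with unit norm for either weight has supremum $O(N^{3/2})$. Hence, uniformly over $p\in\mathcal P_N$,

$$\|\chi p\|_w\le\{1+o(1)\}\|p\|_{w_0},\qquad\|\chi p\|_{w_0}\le\{1+o(1)\}\|p\|_w .$$

Consider a functional $p\mapsto(G_wN^{-2a-1})^{1/2}\sum_jc_jp(\xi+y_j/N)$, with finitely many fixed $c_j$ and $y_j$. Up to $o(1)$, its norm on $(\mathcal P_N,w)$ lies between its norms on $(\mathcal P_{N-k},w_0)$ and $(\mathcal P_{N+k},w_0)$. For a single point this follows directly from the last display. The single-point functionals are thus bounded, so multiplication by $\chi$ changes a general functional by $o(1)$, and the same comparison applies. Polarization gives the first limit for $w$.

For the second limit, let $p$ be the unit polynomial in $(\mathcal P_{N-k},w_0)$ that is largest at $\xi+y_1/N$, and write $\chi p=\alpha^*v_w$. Then $|\alpha|\le1+o(1)$ and $|\alpha^*V_N(y_1)|=|V_N(y_1)|+o(1)$. So $V_N(y_1)$ is within $o(1)$ of a bounded multiple of $\alpha$. Moreover $\alpha^*\overline{V_N(y_2)}\to0$, because $\chi p$ is exponentially small at $-\xi-y_2/N$. $\square$

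### A.9 The Case $\delta_0>0$

Fix $(u,z)$ and put

$$B=T^{-1/2}T_{\xi,\nu'}T^{-1/2},\qquad F_u=T^{-1/2}(T_{\xi+\kappa u,\nu'}-T_{\xi,\nu'})T^{-1/2}.$$

Then $Y_N(u,z)=\log\phi_{B+F_u}(Z)-\log\phi_B(Z)$. Both $B$ and $B+F_u$ lie within bounded $d$-distance of $I$, and $r$ is bounded away from zero and infinity.

Put $\omega_1=\sqrt m\,v(\xi)$, which is bounded by (A.4). We first show that, in operator norm,

$$B=I+2(r-1)\operatorname{Re}(\omega_1\omega_1^*)+o(1). \tag{A.15}$$

Here $B-I=\int vv^*(f'-f)$, with $f'=f_{\xi,\nu'}$. On $s_\xi>N^{-2}$ we have $|f'/f-1|\le CN^{-1/2}\log N$, so this region contributes $o(1)$.

On $|x-\xi|\le N^{-2}$, replacing $vv^*$ by its value at $\xi$ costs $O(N^{\epsilon-1})=o(1)$, by (A.4). The masses of $f$ and $f'$ on this interval are $mN^{-\epsilon}\{1+o(1)\}$ and $rmN^{-\epsilon}\{1+o(1)\}$. The interval about $-\xi$ gives the complex conjugate. Finally,

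$$(1-N^{-\epsilon})|r-1|\le r|\epsilon-\epsilon'|\log N\to0 .$$

This proves (A.15).

We shall use the following *replacement rule*. Let $B_0$ and $F$ be real symmetric, with $B-B_0\to0$ in operator norm. Let $F$ have bounded rank, and suppose that $\limsup\|F-F_u\|_F\le\iota$ for a sufficiently small $\iota\ge0$. Then

$$\limsup E\big|Y_N(u,z)-\{\log\phi_{B_0+F}(Z)-\log\phi_{B_0}(Z)\}\big|\le C\iota . \tag{A.16}$$

Indeed, replacing $F_u$ by $F$ costs at most $C\iota$, by Lemma 3. What remains is

$$-\tfrac12\log\det(I+B^{-1}F)+\tfrac12Z^\top(B+F)^{-1}FB^{-1}Z .$$

Since $F$ has bounded trace norm, replacing $B$ by $B_0$ changes this expression by $o(1)$ in $L^1$.

#### A.9.1 Interior Values of $\delta_0$

Let $0<\delta_0<1/2$. Then $r\to1$, so we may take $B_0=I$. We have

$$F_u=\int vv^*(f_{\xi+u/N,\nu'}-f_{\xi,\nu'}).$$

Fix $M>2|u|+1$. On $s_\xi>M/N$,

$$|f_{\xi+u/N,\nu'}/f_{\xi,\nu'}-1|\le C/(Ns_\xi).$$

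Apply (A.3) and (A.4) with weight $f_{\xi,\nu'}$, and use the boundedness of $B$. This region contributes $O(M^{-1/2})$ in Frobenius norm.

Let $V_N$ be as in Lemma 4, with $a=-\delta$. By (A.4), it is uniformly bounded and uniformly Lipschitz on $[-M,M]$. The rest of $F_u$ equals

$$\frac1\pi\operatorname{Re}\int_{-M}^MV_N(y)V_N(y)^*\big(|y-u|^{-2\delta_0}-|y|^{-2\delta_0}\big)\,dy+o(1).$$

Given $\iota>0$, take $M$ large, and then replace $V_N$ by a step function on a fine partition. This shows that (A.16) holds with

$$F=\sum_jc_j\operatorname{Re}\{V_N(y_j)V_N(y_j)^*\}.$$

The finitely many real numbers $c_j,y_j$ depend only on $\delta_0$, $u$, $\iota$ and the bound on $z$. The same $F$ serves for $z$ and for $0$, which proves the first statement of A.6.

Write $F=\mathsf U\mathsf C\mathsf U^\top$, where $\mathsf C$ is a fixed diagonal matrix and the columns of $\mathsf U$ are the real and imaginary parts of the $V_N(y_j)$. Then $\log\phi_{I+F}(Z)-\log\phi_I(Z)$ equals

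$$-\tfrac12\log\det(I+\mathsf C\mathsf U^\top\mathsf U)+\tfrac12Z^\top\mathsf U(I+\mathsf C\mathsf U^\top\mathsf U)^{-1}\mathsf C\mathsf U^\top Z .$$

The determinant equals $\det(I+F)$ and stays bounded away from zero. By Lemma 4, $\mathsf U^\top\mathsf U$ converges to a limit determined by $\delta_0$. This matrix is also the covariance of the Gaussian vector $\mathsf U^\top Z$.

The approximating variables therefore converge in law, jointly for finitely many $u$. Let $\iota\to0$. By (A.16), the finite-dimensional laws of $Y_N$ are Cauchy in the Prokhorov metric, and their limits depend only on $\delta_0$. This proves the second statement of A.6.

#### A.9.2 The Value $\delta_0=1/2$

Now $\epsilon\to0$. Put $\omega_2=\sqrt m\,\kappa\,\dot v(\xi)$, which is bounded by (A.4).

**Step 1: the vectors $\omega_1,\bar\omega_1,\omega_2,\bar\omega_2$ are asymptotically orthonormal.** Take $p_\xi$ from (A.9), and write $p_\xi=\beta^*v$. Then $\beta=\int v\,\bar p_\xi f$.

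By Bessel's inequality, the region $|x-\xi|>1/N$ contributes to $\beta$ a vector whose squared norm is at most

$$\int_{|x-\xi|>1/N}|p_\xi|^2f\le CN^{-\epsilon}.$$

On the remaining region, $(v\bar p_\xi)(\xi+y)=v(\xi)+O(N^{1+\epsilon/2}|y|)$. It follows that

$$\beta/\sqrt m=\omega_1+O(\sqrt\epsilon+1/N).$$

The inner products of $\beta/\sqrt m$ with the four vectors are

$$p_\xi(\xi)=1,\qquad p_\xi(-\xi)=0,\qquad\pm\kappa\dot p_\xi(\pm\xi)=O(\sqrt\epsilon).$$

Thus $\omega_1$ and $\bar\omega_1$ are asymptotically orthonormal, and asymptotically orthogonal to $\omega_2$ and $\bar\omega_2$.

Up to $o(1)$, we may therefore compute the Gram matrix of $\omega_2,\bar\omega_2$ after projecting them onto $\{\omega_1,\bar\omega_1\}^\perp$. This subspace corresponds to the polynomials $p=Q_\xi q$ with $q\in\mathcal P_{N-2}$. For these,

$$\|p\|_f=\|q\|_w,\qquad|\dot p(\pm\xi)|=2\sin\xi\,|q(\pm\xi)|,$$

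where $w=f|Q_\xi|^2$. Apply Lemma 4 in dimension $N-2$, with $a=1-\delta\to1/2$ and $G_w=(2\sin\xi)^2G$. It gives $\omega_2^\top\omega_2\to0$ and

$$|\omega_2|^2=m\kappa^2\,\frac{\pi N^{2+\epsilon}}{8G}+o(1)=1+o(1).$$

**Step 2: the form of $F_u$.** By (A.4), uniformly for bounded $t$,

$$\sqrt m\,v(\xi+\kappa t)=\omega_1+t\omega_2+O(\sqrt\epsilon),\qquad\sqrt m\,\kappa\,\dot v(\xi+\kappa t)=\omega_2+O(\sqrt\epsilon).$$

Apply (A.5) at the parameter $(\xi+\kappa t,\nu')$, whose covariance matrix lies between $cT$ and $CT$, and express the result in the coordinates given by $T^{-1/2}$. The coefficient $4\delta m$ becomes $2rm\{1+o(1)\}$. After multiplication by $\kappa$, the remainder is $O(N\kappa)=O(\sqrt\epsilon)$. Integrating over $t$ from $0$ to $u$ gives, in Frobenius norm,

$$F_u=2r\operatorname{Re}\{(\omega_1+u\omega_2)(\omega_1+u\omega_2)^*-\omega_1\omega_1^*\}+o(1). \tag{A.17}$$

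**Step 3: the limit.** Change $\omega_1,\omega_2$ by $o(1)$ so that they and their conjugates are exactly orthonormal. Then $\zeta_j=\omega_j^*Z$, $j=1,2$, are independent standard circular complex normal variables, which do not depend on $(u,z)$.

Apply (A.16) with $\iota=0$, taking for $B_0$ and $F$ the leading terms of (A.15) and (A.17). In the basis $(\omega_1,\omega_2)$, and likewise in the basis $(\bar\omega_1,\bar\omega_2)$,

$$B_0=\begin{pmatrix}r&0\\0&1\end{pmatrix},\qquad B_0+F=\begin{pmatrix}r&ru\\ru&1+ru^2\end{pmatrix}.$$

Both matrices act as the identity on the orthogonal complement of the four vectors, and their determinants agree. On each block, the quadratic forms of their inverses at $Z$ are

$$|\zeta_1|^2/r+|\zeta_2|^2\qquad\text{and}\qquad|\zeta_1|^2/r+|\zeta_2-u\zeta_1|^2 .$$

Hence

$$Y_N(u,z)=|\zeta_2|^2-|\zeta_2-u\zeta_1|^2+o_P(1).$$

This proves both statements of A.6, and completes the proof of Proposition 3. $\square$

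### A.10 Proofs of Theorems 3 and 4

We use the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). If random functions converge in law, uniformly on compact sets, to a continuous process with an almost surely unique maximizer, then any tight sequence of their maximizers converges in law to that maximizer.

The variable $\hat u=(\hat\xi-\xi)/\kappa$ maximizes $\hat Y_N$, and is tight by Theorem 1.

If $\delta_0=0$, the limit $W(u)-|u|/2$ has a unique maximizer almost surely (Bhattacharya and Brockwell, 1976). Since $\epsilon\to1$, Theorem 1 gives uniform exponential tails, so all moments converge. If $\theta_0$ is interior, Lemma 1(a) implies that $\mathcal F$ is positive definite. The argmax theorem applied to (A.14) then gives the joint limit of $(\hat u,\hat z)$, with second component $\mathcal F^{-1}U$. Since $\hat z=\sqrt N(\hat\nu-\nu)+o_P(1)$, Theorem 3 follows.

If $\delta_0=1/2$, the unique maximizer of $Y$ is $u^*=\operatorname{Re}(\zeta_2/\zeta_1)$. Given $\zeta_1$, it is normal with mean zero and variance $1/(2|\zeta_1|^2)$. Since $2|\zeta_1|^2\sim\chi_2^2$, we have $\sqrt2u^*\sim t_2$. Finally $\kappa/\sqrt2=2\sqrt\epsilon/N$, which gives Theorem 4. $\square$

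### A.11 Proof of Theorem 5

Every sequence with $N$th term in $\Psi_N$ has an admissible subsequence. It therefore suffices to show that, along admissible sequences, $\Pi_N(\xi)$ converges to the uniform law on $(0,1)$ and $|I_N|/\kappa$ is tight.

**Tails.** With integrals restricted to $\xi+\kappa u\in\Xi$,

$$\Pi_N(\xi)=\frac{\int_{u<0}e^{\hat Y_N(u)}du}{\int e^{\hat Y_N(u)}du},\qquad e^{\hat Y_N(u)}=\frac{R(\xi+\kappa u,\hat\nu)}{R(\xi,\hat\nu)} .$$

By A.6, $\log R(\xi,\hat\nu)$ is tight. By Theorem 1, the event $\Delta(\nu,\hat\nu)\le M$ has probability at least $1-Ce^{-cM}$.

Put $\mathcal S=\{\psi'\in\Psi:\Delta\le M,\ |h|>\kappa x\}$. The cells that meet $\mathcal S$ have width at most $C_M\kappa$. On the event just described,

$$\Big\{\int_{|u|>x}R(\xi+\kappa u,\hat\nu)\,du\Big\}^{5/6}\le C_M\sum_{\mathcal C:\,\mathcal C\cap\mathcal S\ne\emptyset}\sup_{\mathcal C}R^{5/6}.$$

By (A.10), the right side has expectation at most $C_Mx^{-1/6}$. Hence $\int_{|u|>x}e^{\hat Y_N}du\to0$ in probability as $N\to\infty$ and then $x\to\infty$.

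Together with Proposition 3, this shows that $\int e^Ydu<\infty$ almost surely, and that the endpoints of $(I_N-\xi)/\kappa$ are tight. It also shows that $\Pi_N(\xi)\Rightarrow\Pi_Y(0)$, where $\Pi_Y$ is the distribution function of the random density $\pi_Y=e^Y/\int e^Ydu$.

**Shift invariance.** Put $(\mathsf S_tY)(u)=Y(u+t)-Y(t)$. For fixed $t$, the sequence $(\xi+\kappa t,\nu)$ is admissible, with the same $\delta_0$ and the same $\kappa$. Its local log-likelihood is $\mathsf S_tY_N$, so Proposition 3 gives $\mathsf S_tY_N\Rightarrow Y$ under this sequence.

The likelihood ratio of the shifted sequence to the original one is $e^{Y_N(t)}$. It is uniformly integrable, because $Y_N(t)=-(\mathsf S_tY_N)(-t)$ is tight under the shifted sequence. Passing to the limit in the change of measure gives

$$E\{e^{Y(t)}\Phi(\mathsf S_tY)\}=E\,\Phi(Y). \tag{A.18}$$

This holds first for bounded continuous $\Phi$ depending on a compact range of $u$, and then for all non-negative measurable $\Phi$.

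**The pivot.** Since $Y(0)=0$, we have

$$\pi_Y(t)=e^{Y(t)}\pi_{\mathsf S_tY}(-t),\qquad\Pi_Y(0)=\Pi_{\mathsf S_tY}(-t).$$

For any bounded measurable $\varphi\ge0$, Fubini's theorem and (A.18) give

$$E\,\varphi(\Pi_Y(0))=\int_{\mathbb R}E\{\pi_Y(t)\,\varphi(\Pi_Y(0))\}\,dt=\int_{\mathbb R}E\{\pi_Y(-t)\,\varphi(\Pi_Y(-t))\}\,dt=\int_0^1\varphi(s)\,ds .$$

Thus $\Pi_Y(0)$ is uniform on $(0,1)$, whatever the value of $\delta_0\in[0,1/2]$. $\square$
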